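# OPTIMAL SAMPLE SIZES IN THE EMPIRICAL BAYES ESTIMATION PROBLEM WITH NON-IDENTICAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

## —NORMAL MEANS WITH KNOWN VARIANCE—

## Abstract

A normal mean $\theta$ with unknown prior $G$ is to be estimated under squared-error loss from $m$ observations of unit variance. To learn $G$, a budget of $N$ observations may be divided at will among past problems. We ask how it should be divided.

Suppose first that $G$ has a density near a continuous positive density $g_0$ on $[0,1]$, that $m\to\infty$, and that $N/m^{3/2}\to\infty$. Among allocations fixed in advance, the essentially unique asymptotic optimum gives each past problem $5m/2$ observations. The local minimax regret is then asymptotically $K_0\sqrt m/N$, where $K_0=0.7587\ldots$. Optimal sequential allocation multiplies this constant by exactly $(\int\sqrt{g_0})^2$.

Suppose next only that $\mathrm E[|\theta|^r]\le1$, or that $G$ lies on $[0,1]$ (the case $r=\infty$). For arbitrary tolerances $\delta_m$ we find, up to constant factors, the least budget with which one fixed allocation has regret $O(\delta_m)$ for all $m$. The best such regret uniform in $m$ has order $N^{-2/3}$ if and only if $r>2$. With a common past sample size the best order is $(N\log N)^{-1/(2+1/r)}$.

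## 1. Introduction

O'Bryan and Susarla [8] obtained rates for the empirical Bayes estimation of a normal mean when the sample size changes from problem to problem. Their sample sizes are given and bounded, and the variation is an obstacle. This paper lets the statistician choose the past sample sizes, subject only to their total. How large should they be? In particular, should the past problems resemble the present one, or even each other?

For identical components the order of the minimax regret with $n$ past problems is known. For bounded priors it is $n^{-1}(\log n/\log\log n)^2$, by Polyanskiy and Wu [9] and Chen and Wu [1]. Under an $r$th moment condition it is $n^{-r/(r+1)}$, by Liu [7]. Jiang [6] and Soloff, Guntuboyina and Sen [10] bound the average regret for given unequal variances.

The division of a budget between units and replicates has been studied for scalar functionals of $G$ (Gordy and Juneja [5], Wang et al. [11]) and for $G$ itself in Wasserstein distance [13]. We know of no such study for the nonparametric empirical Bayes regret.

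Let $\theta_1,\theta_2,\dots$ be iid $G$, and given $\theta_j$ let the observations of the $j$th past problem be iid $N(\theta_j,1)$. Independently, the present problem has a parameter $\theta\sim G$ and $m$ observations. The regret of an estimator $t$ based on all the data is

$$D_m(t,G)=\mathrm E[(t-\theta)^2]-R^m(G),\tag{1.1}$$

where $R^m(G)$ is the Bayes risk.

DEFINITION. A *fixed design* is a list $\mathbf m=(m(1),\dots,m(n))$ of past sample sizes, and its cost is $\sum m(j)$. A *sequential design* takes a bounded number of past observations one at a time. It decides which problem to sample next, and when to stop, from the earlier observations and independent randomization. Its cost over a class $\mathcal G$ is $\sup_{G\in\mathcal G}\mathrm E[\sum m(j)]$. For either kind put

$$\mathcal D_m(\mathbf m,\mathcal G)=\inf_t\sup_{G\in\mathcal G}D_m(t,G).$$

For $0<r<\infty$ let $\mathcal G_r=\{G:\mathrm E[|\theta|^r]\le1\}$ and $\alpha=r/(r+1)$. Let $\mathcal G_\infty$ be the class of priors on $[0,1]$, with $\alpha=1$.

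It is convenient to multiply all parameters and sample means by $k=\sqrt m$. With $\vartheta=k\theta$ and $\vartheta_j=k\theta_j$, the present mean becomes $Y\sim N(\vartheta,1)$ and, in a fixed design, the past means become

$$X_j\sim N(\vartheta_j,v_j),\qquad v_j=m/m(j).$$

Let $p$ be the density of $Y$ and $s=p'/p$. We use the familiar identities

$$T(y)\equiv\mathrm E[\vartheta\mid Y=y]=y+s(y),\qquad T'(y)=\mathrm{Var}(\vartheta\mid Y=y).\tag{1.2}$$

In particular $s'\ge-1$. With $\hat T=kt$,

$$mD_m(t,G)=\mathrm E\int(\hat T-T)^2p\,dy.\tag{1.3}$$

Any dependence of $t$ on the present residuals is treated as randomization. The sample mean always has $mD_m\le1$.

Section 2 gives the estimators, and Section 3 a lower bound valid for every design. Section 4 derives the factor $5/2$ and the exact constants. Sections 5 and 6 treat the classes $\mathcal G_r$, including the case where $m$ is not known when the design is chosen.

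Throughout, $\phi_v$ is the $N(0,v)$ density and

$$A(v)=\int(\phi_v')^2=\frac{v^{-3/2}}{4\sqrt\pi}.$$

Positive constants $c,C$ may depend on $r$, and in Section 4 on $g_0$. Other dependence is indicated. The sign $\asymp$ denotes equality up to such constants.

## 2. Estimation of the logarithmic derivative of a density

In this section we use only the past problems with $m(j)\ge2m$, and $n\ge1$ is their number. Put

$$W_j(y)=\phi_{1-v_j}(y-X_j).\tag{2.1}$$

Then $0\le W_j\le1$, $\mathrm E[W_j]=p$ and $\mathrm E[W_j']=p'$. Apart from scale, the average of the $W_j$ is the estimator (2.7) of [8] with an infinite cut-off. Define

$$\hat T(y)=y+\frac{a(y)-y+\sum W_j'(y)}{1+\sum W_j(y)},\tag{2.2}$$

where $a(y)$ is either $y$ or the retraction of $y$ to $[0,k]$. With $U_j=W_j'-sW_j$ and $S=\sum W_j$, we have $\mathrm E[U_j]=0$ and

$$\hat T-T=\frac{\sum U_j+a-T}{1+S}.\tag{2.3}$$

LEMMA 2.1. *Let $(W_j,U_j)$, $j\le n$, be independent pairs with $0\le W_j\le b$ and $\mathrm E[U_j]=0$. Let $S=\sum W_j$ and $\mu=\mathrm E[S]$. There is a bounded function $\kappa$, depending only on $b$ and tending to $1$ at infinity, such that*

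$$\mathrm E\Big[\frac1{(1+S)^2}\Big]\le\frac{\kappa(\mu)}{(1+\mu)^2},\qquad \mathrm E\Big[\frac{(\sum U_j)^2}{(1+S)^2}\Big]\le\frac{\kappa(\mu)\sum\mathrm E[U_j^2]}{(1+\mu)^2}.$$

PROOF. Let $S^*$ be $S$ with at most two terms omitted. Its mean $\mu^*$ is at least $\mu-2b$, and Chernoff's inequality gives $\mathrm P[S^*\le(1-\epsilon)\mu^*]\le\exp\{-\epsilon^2\mu^*/2b\}$. Hence

$$\mathrm E[(1+S^*)^{-q}]\le\kappa_0(\mu)(1+\mu)^{-q},\qquad q=2,4,$$

with $\kappa_0$ bounded and tending to 1. This proves the first assertion. By independence it also bounds the diagonal terms of the second.

For $i\ne j$ let $S^*=S-W_i-W_j$ and $f(x)=(1+x)^{-2}$. Since $U_i$ and $U_j$ are centered, $\mathrm E[U_iU_jf(S)]$ is unchanged when $f(S)$ is replaced by

$$f(S^*+W_i+W_j)-f(S^*+W_i)-f(S^*+W_j)+f(S^*).$$

This has modulus at most $6W_iW_j(1+S^*)^{-4}$. Finally $(\sum\mathrm E[|U_j|W_j])^2\le b\mu\sum\mathrm E[U_j^2]$, so $\kappa=\kappa_0\{1+6b\mu(1+\mu)^{-2}\}$ serves. ∎

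Write $\mu=np$, $F=\mu/(1+\mu)$ and $J=\mu^{-1}\sum\mathrm E[U_j^2]$. By (2.3) and the lemma, for $0<\epsilon\le1$,

$$np\,\mathrm E[(\hat T-T)^2]\le(1+\epsilon)\kappa(\mu)F^2J+C\epsilon^{-1}F(1-F)(a-T)^2.\tag{2.4}$$

To evaluate $J$, use $\phi_\tau^2=(4\pi\tau)^{-1/2}\phi_{\tau/2}$ and integrate out $X_j$. With $v=v_j$ and $z=y-\vartheta$ this gives

$$\frac{\mathrm E[U_j^2]}{p}=\frac1{\sqrt{2\pi(1-v^2)}}\,\mathrm E\Big[e^{-\frac{(1-v)z^2}{2(1+v)}}\Big\{\Big(s+\frac z{1+v}\Big)^2+\frac v{1-v^2}\Big\}\,\Big|\,Y=y\Big].\tag{2.5}$$

Now $v\le1/2$ and $s+z=T-\vartheta$. If $\Delta(y)$ is the distance from $y$ to the support of $\vartheta$, then (1.2) yields

$$J\le C(1+T')e^{-\Delta^2/8}.\tag{2.6}$$

Take first $a(y)=y$. We have $F'=sF(1-F)$, and $|sF|\le n|p'|\to0$ as $|y|\to\infty$. Both $s^2p$ and $T'p$ are integrable, so integration by parts gives

$$\int F(1-F)s^2=\int sF'=-\int s'F\le\int F,$$

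$$\int F^2(1+T')=2\int F^2-2\int s^2F^2(1-F)\le2\int F.$$

Thus (2.4) with $\epsilon=1$ integrates to at most $C\int F\le Cn\int\min\{p,1/n\}$.

Next let $G\in\mathcal G_\infty$ and let $a$ be the retraction. Since $s(0)\ge0\ge s(k)$,

$$\int_0^kF(1-F)s^2=\big[sF\big]_0^k-\int_0^ks'F\le k.$$

Also $\int_0^kJ\le Ck$, because $0\le T\le k$. For $y<0$ we have $(a-T)^2=T^2\le T(0)s$, so that $F(1-F)(a-T)^2\le T(0)F'$. Treating $y>k$ in the same way and using (2.6), we obtain

$$n\,\mathrm E\int_{[0,k]^c}(\hat T-T)^2p\le C\{1+T(0)+k-T(k)\}\le Ck.\tag{2.7}$$

These estimates prove the first two parts of the following theorem.

THEOREM 2.1. *Suppose a fixed design $\mathbf m$ contains $n\ge1$ problems of size at least $2m$.*

(a) *With $a(y)=y$, the rule* (2.2) *satisfies $mD_m\le C\int\min\{p,1/n\}\,dy$ for every prior $G$, with an absolute constant $C$.*

(b) *With $a$ the retraction, it satisfies $mD_m\le C\sqrt m/n$ for every $G\in\mathcal G_\infty$.*

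(c) *For $0<r\le\infty$, $\;m\mathcal D_m(\mathbf m,\mathcal G_r)\le C\min\{1,\sqrt m/n\}^\alpha$.*

For (c) with $r<\infty$, note that $\mathrm E[|Y|^r]\le Ck^r$. The integral in (a) is therefore at most $2R/n+C(k/R)^r$, and we take $R=k(n/k)^{1/(r+1)}$.

*Remark* 2.1. For $m=1$ and bounded priors, past samples of size 2 give regret $O(1/n)$. The logarithms that are unavoidable for identical components [9] thus disappear. For $r<\infty$ the order in (c) also follows from Liu [7], whose rule needs no enlarged past samples but is tuned to the moment class. The rule in (a) has no tuning constant. When the $\theta_j$ are observed exactly, related kernel rules are analysed in [12] with logarithmic factors, and in [2] without them for densities bounded away from zero.

## 3. A lower bound for the regret of a design

Fix a small $\epsilon>0$. By cutting off $\phi_{1/5}$ smoothly and far out, choose an even smooth function $\psi$ of compact support such that, with $\chi=\psi*\phi_1$,

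$$\|\psi'*\phi_v\|_2^2\le(1+\epsilon)A(v+\tfrac15)\ \text{ for all }v>0,\qquad-\chi''(0)>(1-\epsilon)A(\tfrac35).\tag{3.1}$$

This is possible because $-\phi_{6/5}''(0)=A(3/5)$ and

$$\|(\psi-\phi_{1/5})'*\phi_v\|_2\le\min\{\|(\psi-\phi_{1/5})'\|_2,\ \|\psi-\phi_{1/5}\|_1A(v)^{1/2}\}.$$

Then choose $\ell>0$ so small that

$$2\{\chi(0)-\chi(\ell)\}\ge(1-\epsilon)\ell^2A(\tfrac35).\tag{3.2}$$

Let $I$ be an interval of length $L\ge L_0$, where $L_0=L_0(\epsilon)$ is large. Let $I^\circ$ be what remains when a length $\epsilon L$ is removed from each end. Take a maximal grid $y_0<\dots<y_K$ of spacing $\ell$ in $I^\circ$, so that $(1-3\epsilon)L\le K\ell\le L$. Put

$$h_i=\psi(\cdot-y_{i-1})-\psi(\cdot-y_i),\qquad q_\beta=L^{-1}\Big(1+\sum_{i=1}^K\beta_ih_i\Big)\ \text{ on }I.$$

Since $\sum|h_i|\le C_\epsilon$, there is $\gamma=\gamma(\epsilon)>0$ such that $q_\beta$ is a density with $|Lq_\beta-1|\le\epsilon$ whenever all $|\beta_i|\le\gamma$. Let the $\beta_i$ be independent, each with density $\gamma^{-1}\cos^2(\pi x/2\gamma)$ on $[-\gamma,\gamma]$.

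LEMMA 3.1. *Given $\beta$, let the prior of $\vartheta$ be $H+uq_\beta$, where $u>0$ and $H$ is a fixed measure of mass $1-u$ with $H*\phi_1\le\epsilon u/L$ on $I^\circ$. Let $w_j$ be the probability, given $\beta$ and the past data, that $\vartheta_j$ came from the component $q_\beta$. Then for every fixed or sequential design and every rule,*

$$\mathrm E\int_I(\hat T-T)^2p\ \ge\ (1-C\epsilon)\frac{uL\,A(3/5)^2}{\mathrm E[\sum_jw_j\,\iota(v_j)]+C_\epsilon L},\tag{3.3}$$

*where $\iota(v)=A(v+\tfrac15)+C_\epsilon L^{-3}$. The expectations include $\beta$, and the sum runs over the problems sampled.*

PROOF. *Step 1.* For real $x$ and $v>0$, let $f$ be the density on $I$ proportional to $\phi_v(x-\cdot)$. We show that

$$\sum_i\Big(\int h_if\Big)^2\le\ell\int_{I^\circ}(\psi*f')^2\le(1+C\epsilon)\,\ell\,\iota(v).\tag{3.4}$$

The first inequality is that of Schwarz, since $\int h_if$ is an increment of $\psi*f$. For large $L_0$ it involves $f$ only at distance at least $\epsilon L/2$ from the ends of $I$. If $N(x,v)$ gives $I$ mass at least $1-\epsilon$, the second inequality follows from (3.1).

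Otherwise it suffices to show that $|f'|\le C_\epsilon L^{-2}$ at the points involved. Rescale and reflect so that $I=[0,1]$ and $x\le1/2$. Then $N(x,v)$ gives the negative axis mass above $\epsilon/2$, whence $x\le x_\epsilon\sqrt v$ for some $x_\epsilon>0$. Put $\lambda=-x/v$ and $\Gamma=1+|\lambda|+v^{-1/2}$.

The density $f(t)$ is proportional to $\exp\{-\lambda t-t^2/2v\}$. The exponent is at least $-3/2$ on $[0,1/\Gamma]$. On $[0,1]$ its derivative is bounded in modulus by $\Gamma^2$, and the exponent itself is at most

$$-|\lambda|t+2x_\epsilon tv^{-1/2}-t^2/2v\le C_\epsilon-\Gamma t.$$

Hence $|f'(t)|\le C_\epsilon\Gamma^3e^{-\epsilon\Gamma/2}\le C_\epsilon$ for $t\ge\epsilon/2$, which proves (3.4).

*Step 2.* Whatever the design, the likelihood is $\prod_j((H+uq_\beta)*\phi_{v_j})(X_j)$ times a factor free of $\beta$. Here $X_j$ and $v_j$ are computed from the final sample of the $j$th problem. The score for $\beta_i$ is therefore $\sum_jS_{ij}$, where

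$$S_{ij}=w_j\frac{\int h_if_j}{\int Lq_\beta f_j}$$

and $f_j$ is the density of Step 1 for $(X_j,v_j)$.

Now $S_{ij}$ is the conditional expectation, given the data, of a bounded centered function of $\vartheta_j$ and its component label. As sampling proceeds, these conditional expectations form martingales, one for each $j$, and only one of them changes at each step. They are consequently uncorrelated. If $\mathcal I_i$ is the Fisher information for $\beta_i$, averaged over $\beta$, then (3.4) and $w_j^2\le w_j$ give

$$\sum_i\mathcal I_i\le(1+C\epsilon)\,\ell\,\mathrm E\Big[\sum_jw_j\iota(v_j)\Big].\tag{3.5}$$

*Step 3.* On $I^\circ$ we have $|Lp/u-1|\le2\epsilon$. Let

$$\Lambda_i=\log p(y_{i-1})-\log p(y_i)=\int_{y_{i-1}}^{y_i}(y-T)\,dy,$$

and define $\hat\Lambda_i$ by putting $\hat T$ for $T$. The derivative $\partial p/\partial\beta_i$ equals $(u/L)\{\chi(0)-\chi(\ell)\}$ at $y_{i-1}$ and the negative of this at $y_i$. By (3.2),

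$$\partial\Lambda_i/\partial\beta_i\ge(1-C\epsilon)\ell^2A(\tfrac35).$$

The likelihood is smooth and positive in $\beta$. The density of $\beta_i$ vanishes at $\pm\gamma$ and has information $\pi^2/\gamma^2$. The van Trees inequality [4] thus gives

$$\mathrm E[(\hat\Lambda_i-\Lambda_i)^2]\ge\frac{(\mathrm E[\partial\Lambda_i/\partial\beta_i])^2}{\mathcal I_i+\pi^2/\gamma^2}.$$

By the Schwarz inequality, first on each grid cell and then in the sum over $i$, the left side of (3.3) is at least

$$(1-C\epsilon)\frac u{L\ell}\cdot\frac{K^2\ell^4A(3/5)^2}{\sum_i\mathcal I_i+K\pi^2/\gamma^2}.$$

Inserting (3.5) completes the proof. ∎

We shall also use Le Cam's two-point argument. If the past data under two priors $G_\pm$ have total variation distance at most $1/2$, then (1.3) gives

$$\max_\pm mD_m(t,G_\pm)\ge\frac18\int(T_+-T_-)^2\min\{p_+,p_-\}.\tag{3.6}$$

## 4. Optimal designs under the assumption that $G$ has a positive density

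Let $g_0$ be a continuous, strictly positive density on $[0,1]$. Let $\mathcal U_\eta$ be the class of priors on $[0,1]$ having a density $g$ with $\sup|g-g_0|\le\eta$. Put

$$K_0=\tfrac52A(\tfrac35)=\frac5{8\sqrt\pi}\Big(\frac53\Big)^{3/2}=0.7587\ldots.$$

THEOREM 4.1. *Let $m\to\infty$ and $N/m^{3/2}\to\infty$. Let $V^{\rm fix}_\eta$ and $V^{\rm seq}_\eta$ be the infima of $Nm^{-1/2}\mathcal D_m(\mathbf m,\mathcal U_\eta)$ over the fixed and the sequential designs of cost at most $N$. With $\lim^*$ denoting either $\liminf$ or $\limsup$,*

$$\lim_{\eta\to0}{\lim}^*V_\eta^{\rm fix}=K_0,\qquad\lim_{\eta\to0}{\lim}^*V_\eta^{\rm seq}=K_0\Big(\int_0^1\sqrt{g_0}\Big)^2.$$

*The first limit is attained, for every $g_0$, by the common size $m(j)=\lceil5m/2\rceil$ and the rule* (2.2) *with $a$ the retraction. Conversely, any sequence of fixed designs attaining it spends, for each $\epsilon>0$, at least $(1-o(1))N$ observations on problems with $|m(j)/m-5/2|\le\epsilon$.*

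PROOF. *Lower bounds.* Fix $\eta$, and a small $\epsilon\le\eta/\max g_0$. Divide $[0,1]$ into $B$ equal intervals on each of which $g_0$ oscillates by at most $(\epsilon/2)\min g_0$. Let $Bu_\nu$ be the minimum of $g_0$ on the $\nu$th interval. Let $I_\nu$ be that interval multiplied by $k$, so that $L=k/B$.

In the density $k^{-1}g_0(\vartheta/k)$, replace the constant part $u_\nu/L$ on each $I_\nu$ by $u_\nu q_{\beta^{(\nu)}}$, with independent $\beta^{(\nu)}$. The resulting priors belong to $\mathcal U_\eta$. For each $\nu$, the rest of the prior has density at most $\epsilon u_\nu/2L$ on $I_\nu$ and at most $C/k$ elsewhere. Hence for large $k$ Lemma 3.1 applies to $I_\nu$, conditionally on the other $\beta$'s. By Jensen's inequality,

$$m\mathcal D_m\ge(1-C\epsilon)A(\tfrac35)^2\sum_\nu\frac{u_\nu L}{Q_\nu+C_\epsilon L},\qquad Q_\nu=\mathrm E\Big[\sum_jw_{\nu j}\iota(v_j)\Big].\tag{4.1}$$

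Now $A(v_j+\frac15)=\frac25A(\frac35)\,x_j\,\mathcal E(x_j)$, where $x_j=m(j)/m$ and

$$\mathcal E(x)=\frac5{2x}\Big(\frac{3x}{x+5}\Big)^{3/2}.$$

The function $\mathcal E$ increases strictly up to $x=5/2$, where it equals 1, and then decreases strictly. Put $\bar{\mathcal E}=N^{-1}\mathrm E[\sum m(j)\mathcal E(x_j)]\le1$. At most $N$ problems are sampled on average, and $L^{-3}=o(1/m)$. Therefore

$$Q\equiv\mathrm E\Big[\sum_j\iota(v_j)\Big]=\frac Nm\Big\{\tfrac25A(\tfrac35)\bar{\mathcal E}+o(1)\Big\},\qquad L=o(N/m),$$

uniformly over designs.

For a fixed design $Q_\nu=u_\nu Q$, and (4.1) becomes

$$Nm^{-1/2}\mathcal D_m\ge(1-C\epsilon)K_0/(\bar{\mathcal E}+o(1)).$$

As $\epsilon$ is arbitrary, this gives the first lower bound. It also shows that attainment forces $\bar{\mathcal E}\to1$, which proves the last assertion of the theorem.

For a sequential design $\sum_\nu Q_\nu\le Q$, since $\sum_\nu w_{\nu j}\le1$. By the Schwarz inequality the sum in (4.1) is at least

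$$\frac{L(\sum\sqrt{u_\nu})^2}{Q+C_\epsilon k}\ge(1-C\epsilon)\frac{k(\int\sqrt{g_0})^2}{Q+C_\epsilon k}.$$

This gives the second lower bound.

*Upper bounds.* Let $\rho$ be continuous on $[0,1]$ with values in $(0,1]$, extended to the line by its end values. Put $M=\lceil5m/2\rceil$ and $v=m/M$. In each of $n$ problems take $\lceil\sqrt m\rceil$ pilot observations, and let $\rho_j$ be the value of $\rho$ at their mean. With probability $\rho_j$ take $M$ further observations, and form $X_j$ from these alone. For large $m$ the cost over $\mathcal U_\eta$ is at most $N$ if

$$n=\Big\lfloor\frac N{M(\int\rho g_0+2\eta)}\Big\rfloor.$$

When $\rho\equiv1$ we omit the pilot and take $n=\lfloor N/M\rfloor$, which is a fixed design. In both cases $n/k\to\infty$.

Use (2.2) with $a$ the retraction, with $W_j=\rho_j^{-1}\phi_{1-v}(y-X_j)$ for the continued problems, and with $W_j=0$ for the others. The $W_j$ are bounded, and $\mathrm E[W_j]=p$ and $\mathrm E[W_j']=p'$ still hold. Formula (2.5) acquires, inside the conditional expectation, the factor

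$$\mathrm E[\rho_j^{-1}\mid\vartheta_j=\vartheta]=1/\rho(\vartheta/k)+o(1).$$

So (2.4), (2.6) and (2.7) remain valid, with constants depending on $\min\rho$.

Let $\eta\le\frac12\min g_0$. The estimates that follow are uniform over $\mathcal U_\eta$. For $0\le y\le k$ we have $p\ge c/k$, and the posterior density of $z$ is at most $C\phi_1$. Hence $\mu\to\infty$ uniformly on $[0,k]$, while $s$ and $J$ are bounded there. In particular $T(0)$ and $k-T(k)$ are bounded. It follows that the left side of (2.7) is $O(1)$, and that the last term of (2.4) integrates over $[0,k]$ to $o(k)$.

For $\sqrt k\le y\le k-\sqrt k$, the posterior density of $z$ is $\phi_1(z)\{1+O(\eta)+o(1)\}$ on $|z|\le\sqrt k$. Thus $s=O(\eta)+o(1)$. When $s=0$ and $z$ is standard normal, the right side of (2.5) equals

$$\iint\phi_{1-v}'(x)^2\phi_v(x-z)\,dx\,dz=A(1-v).$$

Therefore $J(y)=A(3/5)/\rho(y/k)+O(\eta)+o(1)$ on this range. Integrating (2.4) and letting its $\epsilon$ tend to zero, we find

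$$\limsup Nm^{-1/2}\sup_{\mathcal U_\eta}D_m\le K_0\int_0^1\rho g_0\int_0^1\rho^{-1}+O(\eta).$$

The choices $\rho\equiv1$ and $\rho=(\min g_0/g_0)^{1/2}$ give the two upper bounds. ∎

*Remark* 4.1. The sequential design combines Neyman allocation with Horvitz–Thompson weighting. The variance $1/5$ in (3.1) makes $\mathcal E$ peak at the proposed design, in the manner of the equivalence theorems of optimal design theory. This is what rules out every mixture of sample sizes.

## 5. Optimal designs under the assumption $\Theta=[0,1]$ or $\mathrm E[|\theta|^r]\le1$

For a fixed design let

$$n^*(m)=\sum_j\min\{1,(m(j)/m)^{3/2}\}.$$

LEMMA 5.1. *For $0<r\le\infty$ there is $c_r>0$ such that, for all fixed designs and all $m$,*

$$m\mathcal D_m(\mathbf m,\mathcal G_r)\ge c_r\min\{1,\sqrt m/n^*(m)\}^\alpha.$$

PROOF. Fix $\epsilon$ so that the factor $1-C\epsilon$ in (3.3) exceeds $1/2$. If $L\ge k$, then $\iota(v_j)\le C\min\{1,v_j^{-3/2}\}$, because $v_j\le k^2$. The right side of (3.3) is then at least

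$$c\,uL/(un^*+L).\tag{5.1}$$

Let $r=\infty$. If $k\ge L_0$, take $u=1$ and $I=[0,k]$ in (5.1). If $k<L_0$, let $G_\pm$ put mass $\frac12\pm\tau$ at 1 and the rest at 0, where $\tau=(n+1)^{-1/2}/8$. By Pinsker's inequality, even the laws of $(\theta_1,\dots,\theta_n)$ are within $1/2$ in total variation. For $0\le y\le1$ we have $|T_+-T_-|\ge c\tau$ and $p_\pm\ge c$. So (3.6) gives $m\mathcal D_m\ge c/(n+1)$, which suffices because $n\le L_0^3n^*$.

Let $r<\infty$, and let $C_1$ be large. If $n^*\le C_1k$, use $\mathcal G_\infty\subset\mathcal G_r$. Otherwise take

$$R=(n^*/k)^{1/(r+1)},\qquad u=R^{-r},\qquad I=[0,kR],$$

and let $H$ be a mass $1-u$ at 0. These priors belong to $\mathcal G_r$. Since $L\ge R$ is large, on $I^\circ$ we have

$$H*\phi_1\le\phi_1(\epsilon L)\le\epsilon L^{-r-1}\le\epsilon u/L.$$

Finally $un^*=L$, so (5.1) is of order $u=(k/n^*)^\alpha$. ∎

Let tolerances $\delta_m\in(0,\infty]$ be given for $m=1,2,\dots$. With $[\ ]$ denoting an indicator, define

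$$\mathcal C_r(\delta)=\sum_{i=0}^\infty\ \max_{2^i\le m<2^{i+1}}\ m^{3/2}(m\delta_m)^{-1/\alpha}\,[m\delta_m<1].\tag{5.2}$$

THEOREM 5.1. *Let $0<r\le\infty$.*

(a) *If $\mathcal C_r(\delta)<\infty$, some fixed design of cost at most $8\,\mathcal C_r(\delta)$ has $\mathcal D_m(\mathbf m,\mathcal G_r)\le C\delta_m$ for all $m$.*

(b) *Every fixed design with $\mathcal D_m(\mathbf m,\mathcal G_r)\le c_r\delta_m$ for all $m$ costs at least $\mathcal C_r(\delta)/8$.*

PROOF. Let $N_i$ be the $i$th term of (5.2).

(a) If $N_i>0$, then $N_i\ge2^i$, and we take $\lceil2^{-i}N_i\rceil$ problems of size $2^{i+2}$. These cost at most $8N_i$. If $2^i\le m<2^{i+1}$ and $m\delta_m<1$, their number is at least $\sqrt m\,(m\delta_m)^{-1/\alpha}$, and Theorem 2.1(c) applies. If $m\delta_m\ge1$, use the sample mean.

(b) For $N_i>0$ let $m_i$ attain the maximum in (5.2). Lemma 5.1 gives $m_in^*(m_i)\ge N_i$. There is at most one $m_i$ in each dyadic block, so summing two geometric series shows that

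$$\sum_im_i\min\{1,(x/m_i)^{3/2}\}\le8x\qquad(x\ge1).$$

Hence $\sum N_i\le8\sum m(j)$. ∎

THEOREM 5.2. *Let $0<r\le\infty$ and $N\ge2$, and take infima over fixed designs of cost at most $N$. Uniformly in $m$,*

$$\inf\mathcal D_m(\mathbf m,\mathcal G_r)\asymp m^{-1}\min\{1,m^{3/2}/N\}^\alpha.\tag{5.3}$$

*If one design must serve all $m$, then*

$$\inf\,\sup_m\mathcal D_m(\mathbf m,\mathcal G_r)\asymp\begin{cases}N^{-2/3},&2<r\le\infty,\\(N^{-1}\log N)^{2/3},&r=2,\\N^{-r/(r+1)},&0<r<2.\end{cases}\tag{5.4}$$

*For $r>2$, sequential designs do not improve the order in* (5.4).

PROOF. The lower bound in (5.3) follows from Lemma 5.1 and $n^*(m)\le N/m$. For the upper bound use $\lfloor N/2m\rfloor$ problems of size $2m$, or the sample mean if $N<2m$.

For a constant tolerance $\delta\le1/2$,

$$\mathcal C_r(\delta)\asymp\delta^{-1-1/r}\sum_{2^i<1/\delta}2^{i(1/2-1/r)}.$$

In the three cases this has order $\delta^{-3/2}$, $\delta^{-3/2}\log(1/\delta)$ and $\delta^{-1-1/r}$. Theorem 5.1 then gives (5.4).

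For a sequential design and large $N$, apply Lemma 3.1 with $m=\lceil N^{2/3}\rceil$, $u=1$ and $I=[0,k]$. Here $\mathrm E[\sum\iota(v_j)]\le CN/m\le Ck$, so $\mathcal D_m\ge c/m$. ∎

*Remark* 5.1. If $\delta_m$ is the right side of (5.3), every nonzero term of (5.2) equals $N$. Achieving the order (5.3) for all $m$ with one fixed design therefore costs exactly the order $N\log N$. The geometric ladder of sizes in Theorem 5.1 is familiar from multilevel Monte Carlo [3].

## 6. Designs with a common sample size

THEOREM 6.1. *Let $0<r\le\infty$ and $N\ge2$. Over fixed designs consisting of $n\ge1$ problems of one size $M$,*

$$\inf_{nM\le N}\,\sup_m\mathcal D_m(\mathbf m,\mathcal G_r)\asymp(N\log N)^{-\alpha/(1+\alpha)}.$$

PROOF. We may assume that $N$ is large.

*Lower bound.* Lemma 5.1 gives $\mathcal D_1\ge cn^{-\alpha}$. Next let $m=\lceil C_2(M\log N+\log^2N)\rceil$. Let $\vartheta-k/2$ have density proportional to $\phi_k(x)(1\pm\frac12\sin x)$ on $|x|\le k/2$. Both priors lie in $\mathcal G_\infty$.

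Removing the restriction on $x$ changes each prior by at most $2e^{-k/8}$ in total variation. The unrestricted densities, convolved with $\phi_v$, are

$$\phi_{k+v}(x)\Big\{1\pm\tfrac12\exp\Big(-\frac{kv}{2(k+v)}\Big)\sin\frac{kx}{k+v}\Big\}.\tag{6.1}$$

Taking $v=k^2/M$, we see that the two laws of the past data differ by at most

$$n\big\{4e^{-k/8}+e^{-k^2/(2(M+k))}\big\},$$

which is at most $1/2$ if $C_2$ is large.

Taking $v=1$ in (6.1), we see that $p_\pm\ge c/\sqrt k$ on $|y-k/2|\le\sqrt k$. Moreover $\log(p_+/p_-)$ oscillates by at least $c$ on each subinterval of length 7 of this range. Its derivative is $T_+-T_-$, so the Schwarz inequality and (3.6) give $\mathcal D_m\ge c/m$. Since $M\le N/n$,

$$\sup_m\mathcal D_m\ge c\max\Big\{n^{-\alpha},\ \min\Big(\frac n{N\log N},\frac1{\log^2N}\Big)\Big\}\ge c(N\log N)^{-\alpha/(1+\alpha)}.$$

*Upper bound.* Take $n=\lfloor(N\log N)^{1/(1+\alpha)}\rfloor$ and $M=\lfloor N/n\rfloor$, so that $M\log n\asymp n^\alpha$. We must show that $\mathcal D_m\le Cn^{-\alpha}$. For $m\le M/2$ use Theorem 2.1(c), and for $m>(M\log n)/8$ use the sample mean.

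In the remaining range put $v=m/M$ and $\omega^2=(\log n)/(8v)$, so that $1\le\omega^2\le\log n$. Let $\zeta$ be smooth and even, with $0\le\zeta\le1$, equal to 1 near 0, and zero outside $[-1,1]$. We use the Fourier estimator of [8] with a smooth cut-off:

$$\hat p(y)=\frac1{2\pi n}\sum_j\int\exp\{it(X_j-y)+(v-1)t^2/2\}\,\zeta(t/\omega)\,dt.$$

Its mean is $p$ convolved with a rapidly decreasing kernel of bandwidth $1/\omega$ whose moments of positive order vanish. Since $\|p^{(i)}\|_1\le\|\phi_1^{(i)}\|_1$, Taylor's formula bounds the $L_1$ biases of $\hat p$ and $\hat p'$ by $C\omega^{-4}$. By Parseval's identity their integrated variances are at most $n^{-1}\omega^3e^{v\omega^2}=\omega^3n^{-7/8}$. Their expected $L_1$ errors on $|y|\le n^{3/4}$ are therefore at most

$$C(\omega^{-4}+\omega^{3/2}n^{-1/16})\le C\omega^{-4}.$$

Since $k\le Cn^{1/2}$, Markov's inequality also gives $\mathrm P[|Y|>n^{3/4}]\le Cn^{-c}\le C\omega^{-4}$.

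Let $\hat s$ and $s_\omega$ be the retractions of $\hat p'/\hat p$ and $s$ to $[-\omega,\omega]$, with $\hat s=0$ where $\hat p\le0$. The retraction of $x$ to $[-h,h]$ is 1-Lipschitz in each of $x$ and $h$, whence

$$p\,|\hat s-s_\omega|\le|\hat p'-p'|+2\omega|\hat p-p|.$$

Together with $|\hat s-s_\omega|\le2\omega$, this gives $\mathrm E\int(\hat s-s_\omega)^2p\le C\omega^{-2}$. Also, as $s(Y)=\mathrm E[\vartheta-Y\mid Y]$,

$$\int(s-s_\omega)^2p\le\omega^{-2}\mathrm E[s(Y)^4]\le3\omega^{-2}.$$

The rule $\hat T=y+\hat s$ thus has $D_m\le C/(m\omega^2)=8C/(M\log n)$, as required. ∎

## 7. Concluding remarks

In the two settings studied here, the non-identical components of [8] are what a statistician should choose. Under the conditions of Theorem 4.1, the past samples should be two and a half times as large as the present one. If the present size is unknown and unbounded, the past samples should also differ among themselves: for every $r$, the orders in (5.4) improve on that of Theorem 6.1 by a power of $N$. Among moment conditions, a bounded moment of order $2+\gamma$ with $\gamma>0$, the type assumed in Section 4 of [8], is exactly what fixed designs need for the rate $N^{-2/3}$.

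For $r=\infty$, the exponents $2/3$ and $1/2$ parallel the comparison of uneven and even replication in [13], where the reported Wasserstein errors decay roughly as $N^{-1/3}$ and $N^{-1/4}$. The squared Wasserstein distance does not control the regret, however. Moving mass $\epsilon$ of the point prior at 0 to the point 1 gives squared distance $\epsilon^2$, while the regret of the original Bayes rule tends to $\epsilon$ as $m\to\infty$.

The factor $5/2$ is a local and asymptotic result. We have not determined the exact constant over all of $\mathcal G_\infty$, nor the sequential analogue of Theorem 5.1.
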